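# On the Amount of Confounding Needed to Separate Seeing from Doing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Hierarchy Theorem says that observations do not determine the effects of interventions when hidden common causes are unrestricted. We determine how much confounding this conclusion needs. Start with a causal diagram, possibly with bidirected edges, and add a hidden variable with $k$ states that may alter every mechanism. Let $N$ be the number of joint states of the observed variables and $D-1$ the dimension of the diagram's observational model. For large diagrams with bounded degrees, ranges, and confounded components, we prove a sharp threshold at $k=(1+o(1))N/D$. Below it, in almost every model, the added confounder is as good as observed: an effect is determined exactly when it is identifiable from the original diagram. Above it, in almost every model, no nontrivial effect is determined. Below the threshold, neither the diagram nor $k$ needs to be known. Outside a null set in each family of models, the observational distribution reveals the confounder and the diagram's equality constraints, however dense or confounded the competing explanations are. For diagrams without bidirected edges, a temporal order then suffices to recover all of Layer 2 from Layer 1.

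## 1 Introduction

An association between two variables may reflect the influence of one on the other, or a cause that nobody measured. Bareinboim, Correa, Ibeling, and Icard [2021] turned this concern into a theorem about the Pearl Causal Hierarchy. Their Causal Hierarchy Theorem (CHT) states that the observational, interventional, and counterfactual layers are distinct for almost every structural causal model (SCM). The first two layers are in fact always distinct.[1]

Their argument for the first two layers attributes all observed dependence to a single exogenous variable, which may need as many states as the whole observed system. The graphical treatment is equally generous, since a bidirected edge stands for a confounder of any size. If one hidden variable touches every mechanism, do-calculus identifies no nontrivial effect, even when that variable is a coin flip. This raises a quantitative question: *how large must a hidden cause be before it separates seeing from doing?*

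Small confounders are known to be removable. Gordon et al. [2023] recover a $k$-state confounder of $n$ binary variables on a known directed graph of degree $\Delta$. They need $n$ of order $\Delta^4k$, or $\Delta^4\log k$ if the generic result of Allman et al. [2009] is used. Mazaheri et al. [2023] generically recover an unknown graph up to Markov equivalence when $k$ is known and $n$ is of order $\Delta^3\log k$, and they ask how this requirement should scale. These results are sufficient conditions, and they exclude all other confounding.[2]

We find the asymptotically exact threshold, prove both of its sides, and allow local confounders as well. For binary diagrams with bounded degrees and confounded components, the threshold lies at $n-\log_2n-O(1)$ bits. A typical hidden cause can therefore be recovered until it is nearly as large as everything we observe.

[1] Ibeling and Icard [2021] prove a topological counterpart.

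[2] These two papers also supply algorithms, which we do not. For related uses of mixture models, see Saha et al. [2026] and the exchange between Wang and Blei [2019] and Ogburn et al. [2019].

### 1.1 Roadmap of the Paper

Section 2 introduces the models and the meaning of "almost every." Section 3 states the threshold theorem and outlines its proof. Section 4 removes the assumption that the diagram and $k$ are known. Section 5 concludes. Complete proofs are in the Appendix.

### 1.2 Notation

The observed variables are $\mathbf V=\{V_1,\dots,V_n\}$, with fixed ranges $\mathrm{Val}(V_i)=\{0,\dots,d_i-1\}$, $d_i\ge2$. We put $N=\prod_id_i$ and regard distributions as vectors in $\mathbb R^N$.

A diagram $\mathcal G$ has directed and bidirected edges and no directed cycle. It is *Markovian* if it has no bidirected edges. A nonempty set $\mathbf S\subseteq\mathbf V$ is *connected* if it is connected by bidirected edges inside $\mathbf S$. The *C-components* of a set are its maximal connected subsets. We write $Pa(\mathbf S)$ for the set of all parents of members of $\mathbf S$. The *head* $Hd(\mathbf S)$ is $\mathbf S\setminus Pa(\mathbf S)$.

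An *effect* is a number $P(\mathbf y\mid do(\mathbf x))$ with $\mathbf X,\mathbf Y$ disjoint. We write $\mathcal M\sim_1\mathcal M'$ if two SCMs have the same $P(\mathbf V)$, and $\mathcal M\sim_2\mathcal M'$ if they agree on all effects.

## 2 Structural Causal Models with a Pervasive Confounder

**Definition 1 ($k$-Confounded SCM).** An SCM with mechanisms $v_i\leftarrow f_i(pa_i,u_i)$ is *compatible* with $\mathcal G$ if

- the endogenous arguments of $f_i$ are among the parents of $V_i$ in $\mathcal G$, and
- any two disjoint sets of variables with no bidirected edge between them have independent exogenous arguments.

The class $\Omega(\mathcal G,k)$ consists of the SCMs that have an exogenous variable $U$ with at most $k$ values, such that the model conditional on each value of $U$ is compatible with $\mathcal G$. ■

Such a model describes $k$ unlabeled populations that share a diagram and need share nothing else. Its own diagram typically joins every pair of variables by a bidirected edge. Every effect is the $P(u)$-weighted average of the corresponding effects in the populations.

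The number of parameters that one population displays at Layer 1 was computed by Evans [2018] and Evans and Richardson [2019], as follows.

**Definition 2 (Dimension of a Diagram).** A set is *reachable* if it can be obtained from $\mathbf V$ by repeatedly deleting a head vertex or passing to a C-component. It is *intrinsic* if it is reachable and connected. For connected $\mathbf S$, let $F_{\mathbf S}$ be the set of $\mathbf s\in\mathrm{Val}(\mathbf V)$ that are nonzero throughout $Hd(\mathbf S)$ and zero outside $Hd(\mathbf S)\cup Pa(\mathbf S)$. Put

$$D_{\mathbf S}=|F_{\mathbf S}|,\qquad D=1+\sum_{\mathbf S\text{ intrinsic}}D_{\mathbf S}.\qquad■$$

For Markovian $\mathcal G$ the intrinsic sets are the singletons, and $D-1$ is the usual number of free entries in the probability tables.

**Definition 3 (Almost Every Model).** Attach an independent finite exogenous variable to each bidirected edge, with a fixed and sufficiently large range.[3] A parameter $\gamma$ lists positive distributions for these variables. It also lists a positive probability table for each $V_i$, given its parents and the variables on its bidirected edges.

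Positive weights $w_u=P(u)$ and parameters $\gamma_u$, for $u=1,\dots,k$, specify a member of $\Omega(\mathcal G,k)$ up to $\sim_2$. *Almost every* and *null* refer to Lebesgue measure on $(w_u,\gamma_u)_{u\le k}$. ■

**Example 1.** Take thirty binary variables, each listening to the two before it. Then $N=2^{30}$ and $D=116$. Once $U$ is added, do-calculus identifies no effect of a variable on a later one. ■

[3] It suffices to have $2^{D^*}$ values, where $D^*$ is the sum of $D_{\mathbf S}$ over all connected $\mathbf S$. This choice only defines the measure. It does not restrict the competing models in Definition 4.

## 3 The Threshold—A Logical Perspective

We make the notion of collapse in Bareinboim et al. [2021] relative to the class $\Omega(\mathcal G,k)$, and we apply it to one effect at a time.

**Definition 4 (Determination and Collapse).** An effect is *determined* at $\mathcal M\in\Omega(\mathcal G,k)$ if it has the same value in every $\mathcal M'\in\Omega(\mathcal G,k)$ with $\mathcal M'\sim_1\mathcal M$. Layer 2 *collapses* to Layer 1 at $\mathcal M$ if all effects are determined. ■

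An effect is *identifiable from $\mathcal G$* if any two SCMs compatible with $\mathcal G$ that have the same positive $P(\mathbf V)$ agree on it. This is the classical notion addressed by do-calculus, and it makes no allowance for $U$. An effect is *trivial* if $\mathcal G$ has no directed path from $\mathbf X$ to $\mathbf Y$. A trivial effect always equals $P(\mathbf y)$.

**Theorem 1 (Confounding Threshold, informal version).** In a typical large sparse system, a pervasive confounder with fewer than about $N/D$ states costs nothing in identification. One with more states prevents all nontrivial identification. ■

The formal version needs one graphical condition.

**Definition 5 (Hub).** The *blocks* of $\mathcal G$ are the sets $\mathbf C\cup Pa(\mathbf C)$, where $\mathbf C$ is a C-component of $\mathbf V$. A *hub* is a variable that shares a block with every other variable. ■

Let $h$ be the largest size of the head of an intrinsic set. Let $\ell$ be the maximum over $i$ of $\sum D_{\mathbf S}$, where the sum is over intrinsic $\mathbf S$ with $V_i\in Hd(\mathbf S)$. Define

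$$\varepsilon=2^h\sqrt{\frac{\ell\,\ln(2^hD)}{2D}},\qquad
\kappa_-=\frac{N}{D\min\{1+\varepsilon,\,2^h\}},\qquad
\kappa_+=\frac{N}{D(1-\varepsilon)},$$

with $\kappa_+=\infty$ if $\varepsilon\ge1$. Call $(\mathcal G,k)$ *subcritical* if $\mathcal G$ has no hub and $k\le\kappa_--D^2$.

**Theorem 1 (Confounding Threshold, formal version).**

(a) Let $(\mathcal G,k)$ be subcritical. For almost every $\mathcal M\in\Omega(\mathcal G,k)$, all $\mathcal M'\in\Omega(\mathcal G,k)$ with $\mathcal M'\sim_1\mathcal M$ have the same $P(U,\mathbf V)$, up to renaming the values of $U$. Moreover, an effect is determined at $\mathcal M$ if and only if it is identifiable from $\mathcal G$.

(b) Let $k\ge\kappa_++D+1$. For almost every $\mathcal M\in\Omega(\mathcal G,k)$, no nontrivial effect is determined. Each takes a whole interval of values among the $\mathcal M'\in\Omega(\mathcal G,k)$ with $\mathcal M'\sim_1\mathcal M$. ■

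**Corollary 1.** Consider diagrams with bounded degrees, ranges, and C-component sizes. As $n\to\infty$, the bounds in (a) and (b) both equal

$$\Big(1+O\big(\sqrt{\log n/n}\big)\Big)\frac ND .$$

If the diagrams are Markovian, Layer 2 collapses to Layer 1 at almost every model below this threshold, and at almost no model above it. ■

Indeed, $h$ and $\ell$ are then bounded, $D=\Theta(n)$, $N\ge2^n$, and there is no hub for large $n$. Every effect is identifiable from a Markovian diagram, by the truncated factorization.

**Example 2 (Example 1 continued).** Here $h=1$, $\ell=4$, and $\varepsilon\approx0.613$. If $k\le5.7$ million, observations almost surely determine every effect. If $k\ge24$ million, they almost surely determine no nontrivial effect. ■

The condition on hubs cannot simply be dropped. The reason is an ambiguity of the kind found by Allman et al. [2015].

**Example 3.** Let the only edges of $\mathcal G$ go from a binary $X$ to every other variable, and let $k\ge2$. Exchange the labels $U=1$ and $U=2$ among the units with $X=1$. The resulting distribution comes from a model in $\Omega(\mathcal G,k)$ with the same $P(\mathbf V)$. However, $P(y\mid do(X=0))$ changes by

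$$\big[P(U{=}2,X{=}1)-P(U{=}1,X{=}1)\big]\,\big[P(y\mid X{=}0,U{=}1)-P(y\mid X{=}0,U{=}2)\big],$$

which is almost never zero. ■

We now outline the proof. The ratio $N/D$ compares $kD$ unknowns with $N$ equations. Such counts can mislead, as the factorization of a low-rank matrix shows. To justify this one, we must show that the tangent spaces of the $k$ populations stay linearly independent until they nearly fill $\mathbb R^N$.

We use the stationarity argument of Ådlandsvik [1987], Nenashev [2017], and Taveira Blomenhofer and Casarotti [2023]. The last of these treats models invariant under an irreducible group action, and it already gives the threshold for recovering the mixture when $\mathcal G$ has no edges. A general diagram comes with no such action. We show instead that, at distributions where the variables are independent, the tangent spaces are coordinatewise rescalings of one fixed space. An entropy inequality shows that this space is spread almost evenly over the coordinates, and this property replaces irreducibility.

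A second-order argument then passes from local to global uniqueness.[4] Above the threshold the tangent spaces fill $\mathbb R^N$, and one further population can move any nontrivial effect while the others keep $P(\mathbf V)$ fixed.

[4] Using tangential contact to prove uniqueness goes back to Chiantini and Ciliberto [2002]. See also Casarotti and Mella [2019] and Massarenti and Mella [2022]. Our Proposition 1 also compares decompositions that come from different models.

## 4 The Threshold—A Graphical Perspective

Theorem 1 takes the diagram and a bound on $k$ as given. Causal discovery tries to do without such knowledge. It discards a null set of coincidences for each candidate diagram, as in the justification of faithfulness by Meek [1995]. Under the same convention, the whole subcritical range remains available.

**Theorem 2 (Recovery without a Diagram).** One can remove a null set from the parameter space of every class $\Omega(\mathcal G',k')$ over $\mathbf V$ so that the following holds for the remaining parameters. Let $\mathcal M\in\Omega(\mathcal G,k)$ with $(\mathcal G,k)$ subcritical. Let $\mathcal M'\in\Omega(\mathcal G',k')$ with $\mathcal G'$ and $k'$ arbitrary. If $\mathcal M\sim_1\mathcal M'$, then

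1. $k'=k$;
2. the two models have the same $P(U,\mathbf V)$, up to renaming the values of $U$;
3. $\mathcal G$ and $\mathcal G'$ impose the same polynomial equality constraints on the observational distributions of compatible SCMs. ■

**Corollary 2.** If $\mathcal G$ and $\mathcal G'$ in Theorem 2 are Markovian, they are Markov equivalent. If they also have a common topological order, then $\mathcal M\sim_2\mathcal M'$. ■

The first claim holds because conditional independences are polynomial equalities. For the second, apply the truncated factorization to each $P(\mathbf V\mid u)$, conditioning each variable on all its predecessors.

For binary variables and a Markovian diagram without a hub, it suffices that

$$n\ \ge\ \log_2(k+D^2)+\log_2(2D),$$

where $D\le1+n2^\Delta$ if in-degrees are at most $\Delta$. The coefficient of $\log_2k$ is one, where Mazaheri et al. [2023] need order $\Delta^3$.

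Theorem 2 is consistent with the CHT. Every $\mathcal M$ still has an observational twin in which a huge confounder explains everything. But among the models with such a confounder, those that imitate a subcritical model form a null set.

## 5 Conclusions

The separation of seeing from doing has a quantitative form. In a large sparse system, a typical pervasive confounder changes nothing about which effects are identified until it has about $N/D$ states. Over a window of vanishing relative width, every nontrivial effect is then lost. Below that window the data also reveal the confounder's size and the diagram's equality constraints.

These results concern exact distributions, and they give neither an efficient algorithm nor a sample bound. They say nothing about specified null families, such as models in which $U$ leaves a given mechanism unchanged. The bounds are vacuous when $D$ approaches $N^{1/3}$. The behavior inside the window, and the exact role of hubs, remain open.

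## Appendix: Proofs

*Generic* means outside a proper algebraic subset. Such a subset is null. A matrix of rational functions attains its maximal rank generically.

We also use these standard facts [Bochnak et al. 1998]. The Zariski closure $Z$ of the image of a polynomial map on $\mathbb R^m$ is irreducible, and its dimension is the generic rank of the map. Outside a proper subvariety, $Z$ is a smooth manifold of that dimension. Proper subvarieties of $Z$ have smaller dimension. Neither taking polynomial images nor taking Zariski closures increases the dimension of a semialgebraic set.

### A.1 Coordinates for Layer 2

Consider an SCM compatible with $\mathcal G$. Let $Q[\mathbf W](\mathbf v)$ be the probability that $f_i(pa_i,U_i)=v_i$ for all $V_i\in\mathbf W$. It depends only on the values of $Hd(\mathbf W)\cup Pa(\mathbf W)$. We have $Q[\mathbf V]=P$, and each effect is a sum of entries of $Q[\mathbf V\setminus\mathbf X]$. Definition 1 gives

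$$Q[\mathbf W]=\prod_{\mathbf C}Q[\mathbf C],\qquad \sum_{v_i}Q[\mathbf W]=Q[\mathbf W\setminus\{V_i\}]\quad\text{for }V_i\in Hd(\mathbf W),\tag{1}$$

where $\mathbf C$ ranges over the C-components of $\mathbf W$.

The *coordinates* of the model are the numbers $\theta_{\mathbf S,\mathbf s}=Q[\mathbf S](\mathbf s)$, for connected $\mathbf S$ and $\mathbf s\in F_{\mathbf S}$. Those with intrinsic $\mathbf S$ are the parameters of Evans and Richardson [2019], up to reparametrization.

**Lemma 1.** Every effect is a fixed polynomial in the coordinates, and $P$ is a fixed polynomial in the intrinsic coordinates. For positive $P$, the intrinsic coordinates are fixed expressions in $P$ built from sums, products, and quotients.

*Proof.* We express $Q[\mathbf W](\mathbf v)$ by induction on $|\mathbf W|$, and then on the number of zeros of $\mathbf v$ in $Hd(\mathbf W)$. We have $Q[\varnothing]=1$. If $\mathbf W$ has several C-components, use the first identity in (1). If it is connected and there are no zeros, the entry is a coordinate. Otherwise, solve the second identity for the term with $v_i=0$. If $\mathbf W$ is reachable, only reachable sets occur.

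The last claim is due to Tian and Pearl [2002]. Deleting a head vertex is a summation. For a C-component $\mathbf C$ of $\mathbf W$, (1) gives $Q[\mathbf C]=\prod_{V_i\in\mathbf C}Q[\mathbf W_{\le i}]/Q[\mathbf W_{<i}]$ in any topological order. Each numerator and denominator here is a sum of entries of $Q[\mathbf W]$. ■

Let $\vartheta\in\mathbb R^D$ consist of a weight $w$ and the intrinsic coordinates. Lemma 1 gives a polynomial map $\varphi:\mathbb R^D\to\mathbb R^N$, linear in $w$, with $\varphi(\vartheta)=wP$.

Put $F=\{\mathbf 0\}\cup\bigcup_{\mathbf S\text{ intrinsic}}F_{\mathbf S}$.

**Lemma 2.** This union is disjoint, so $|F|=D$.

*Proof.* Suppose $\mathbf s\in F_{\mathbf S}\cap F_{\mathbf S'}$. Every vertex of $Pa(\mathbf S)$ has a proper descendant in $Hd(\mathbf S)$. So the topologically last nonzero coordinate of $\mathbf s$ lies in $Hd(\mathbf S)$, and likewise in $Hd(\mathbf S')$. Hence $\mathbf S$ and $\mathbf S'$ meet.

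Follow the steps that reduce $\mathbf V$ to $\mathbf S$. We claim that each step retains $\mathbf S'$. Passing to a C-component does, because $\mathbf S'$ is connected and meets $\mathbf S$. A deleted head vertex lies outside $\mathbf S\cup Pa(\mathbf S)$, so $\mathbf s$ vanishes there. If it belonged to $\mathbf S'$, it would belong to $Hd(\mathbf S')$, where $\mathbf s$ does not vanish. Thus $\mathbf S'\subseteq\mathbf S$, and symmetry gives equality. ■

Write $\delta_a=e_a-e_0\in\mathbb R^{d_i}$ for $a\ne0$, where the $e_a$ are the unit vectors. For a positive product distribution $p=\bigotimes_ip_i$, let $b_{\mathbf s}$ be the tensor whose $i$th factor is $\delta_{s_i}$ if $s_i\ne0$ and $p_i$ otherwise. These tensors form a basis of $\mathbb R^N$. Put

$$\Lambda_p=\operatorname{span}\{b_{\mathbf s}:\mathbf s\in F\}.$$

Evans [2018] computed the tangent space of the observational model at the uniform distribution. We need all product distributions and all Layer 2 coordinates. The construction uses parities along a spanning tree, as in Shpitser and Pearl [2006].

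**Lemma 3.** For every positive product distribution $p$, there is a parameter $\gamma$ with $P=p$ at which $\gamma\mapsto\theta$ has surjective differential. At the corresponding $\vartheta$, with $w>0$, the image of $d\varphi$ is $\Lambda_p$.

*Proof.* Fix a pair $(\mathbf S,\mathbf s)$ with $\mathbf S$ connected and $\mathbf s\in F_{\mathbf S}$. Write $b_{\mathbf s}/p=\prod_ig_i(v_i)$, where $g_i=\delta_{s_i}/p_i$ if $s_i\neq0$ and $g_i=1$ otherwise. We factor this function as $\prod_{V_i\in\mathbf S}a_i(v_i,pa_i)$, with each $a_i$ of mean zero in $v_i$ under $p_i$:

- For $V_i\in Hd(\mathbf S)$, start $a_i$ as $g_i$.
- For $V_i\in\mathbf S\setminus Hd(\mathbf S)$, start $a_i$ as a nowhere-zero function $c_i(v_i)$ of mean zero. Multiply the factor of one child of $V_i$ in $\mathbf S$ by $g_i/c_i$.
- For $V_i\in Pa(\mathbf S)\setminus\mathbf S$, multiply the factor of one child in $\mathbf S$ by $g_i$.

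Choose a bidirected spanning tree of $\mathbf S$ and put an independent fair sign on each of its edges, using fresh signs for every pair. Let $\chi_i$ be the product of the signs at $V_i$. Give $V_i$ the table

$$p_i(v_i)\Big[1+\sum_{(\mathbf S,\mathbf s):\,V_i\in\mathbf S}\tau_i^{\mathbf S,\mathbf s}\,a_i^{\mathbf S,\mathbf s}\,\chi_i^{\mathbf S,\mathbf s}\Big].$$

For each pair, all but one of the $\tau_i$ equal a small positive constant. The remaining one is chosen so that their product is a free variable $\sigma_{\mathbf S,\mathbf s}$. The tables are normalized, and they are positive near $\sigma=0$.

To obtain $Q[\mathbf W]$, multiply the tables over $\mathbf W$ and average over the signs. In each term of the expansion, every vertex selects at most one pair. The term survives only if each pair $(\mathbf S,\mathbf s)$ is selected by all of $\mathbf S$ or by none of it, since otherwise some sign appears exactly once. Write $p_{\mathbf W}=\prod_{V_i\in\mathbf W}p_i$. At $\sigma=0$ we get

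$$Q[\mathbf W]=p_{\mathbf W},\qquad\frac{\partial Q[\mathbf W]}{\partial\sigma_{\mathbf S,\mathbf s}}=\mathbb 1_{\{\mathbf S\subseteq\mathbf W\}}\;p_{\mathbf W}\,b_{\mathbf s}/p .$$

So $\partial\theta/\partial\sigma$ is block triangular with respect to inclusion. For fixed $\mathbf S$, the functions $p_{\mathbf S}b_{\mathbf s}/p$ are linearly independent. They sum to zero along each head variable, so any combination of them is determined by its values on $F_{\mathbf S}$. The diagonal blocks are therefore invertible.

Taking $\mathbf W=\mathbf V$ shows that the image of $d\varphi$ contains $\Lambda_p$. By Lemma 2, $\dim\Lambda_p=D$, so the two are equal. ■

Consequently $\gamma\mapsto\theta$ is generically a submersion. Let $\Theta\subset\mathbb R^D$ be the open set of $\vartheta$ that have $w>0$ and arise from a $\gamma$ where it is a submersion.

### A.2 The Tangent Space Is Evenly Spread

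Write $\mathbf s\preceq\mathbf v$ if $\mathbf v$ agrees with $\mathbf s$ wherever $\mathbf s$ is nonzero. The functions $m_{\mathbf s}(\mathbf v)=\mathbb 1_{\{\mathbf s\preceq\mathbf v\}}$ form a basis of the functions on $\mathrm{Val}(\mathbf V)$, by triangularity. Let $L=\operatorname{span}\{m_{\mathbf s}:\mathbf s\in F\}$.

Use the tensor basis of $\mathbb R^N$ built from $e_0,\delta_1,\delta_2,\dots$. Since $p_i=e_0+\sum_{a\ne0}p_i(a)\delta_a$, the vector $p$ has entries $t(\mathbf v)=\prod_{i:v_i\ne0}p_i(v_i)$. The vector $b_{\mathbf s}$ has entries $t(\mathbf v)m_{\mathbf s}(\mathbf v)/t(\mathbf s)$. So in this basis

$$\Lambda_p=t\cdot L,\tag{2}$$

where the product is pointwise.

For $B\subseteq\mathrm{Val}(\mathbf V)$, let $r(B)$ be the dimension of the restriction of $L$ to $B$.

**Lemma 4.** Let $A$ be the complement of $B$. Then $\kappa_-\,(D-r(B))\le|A|$. If $\varepsilon<1$, then also $|B|\le\kappa_+\,r(B)$.

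*Proof.* Both claims are clear for $B=\varnothing$, so assume otherwise.

*Step 1: reduction to a down-set.* This is the usual standard-monomial argument. Give each nonzero value of each variable a positive weight, so that distinct $\mathbf s$ have distinct total weights. Let $B^*$ be the set of $\mathbf s$ for which $m_{\mathbf s}|_B$ is not a combination of the $m_{\mathbf s'}|_B$ with $\mathbf s'$ lighter. Then $|B^*|=|B|$, $\mathbf 0\in B^*$, and $r(B)\ge|B^*\cap F|$.

The complement $A^*$ of $B^*$ is closed upward under $\preceq$. To see this, take a relation expressing $m_{\mathbf s}|_B$ by lighter terms, with $s_i=0$, and multiply it by $\mathbb 1_{\{v_i=a\}}$ for some $a\ne0$. The result is such a relation for $\mathbf s$ with $s_i$ changed to $a$.

Let $\Pr$ be the uniform distribution on $\mathrm{Val}(\mathbf V)$. Let $C_{\mathbf S}$ be the event that all coordinates in $Hd(\mathbf S)$ are nonzero, so $\Pr(C_{\mathbf S})\ge2^{-h}$ for intrinsic $\mathbf S$. Zeroing the coordinates outside $Hd(\mathbf S)\cup Pa(\mathbf S)$ maps $B^*$ into itself. It also carries the uniform distribution on $C_{\mathbf S}$ to that on $F_{\mathbf S}$. Hence

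$$|B^*\cap F_{\mathbf S}|\ge D_{\mathbf S}\Pr(B^*\mid C_{\mathbf S}),\qquad|A^*\cap F_{\mathbf S}|\le D_{\mathbf S}\Pr(A^*\mid C_{\mathbf S}).\tag{3}$$

*Step 2: an entropy bound.* Let $E$ have probability $\mu\ge1/(2^hD)$. With sums over intrinsic sets, we claim that

$$\sum_{\mathbf S}D_{\mathbf S}\,\big|\Pr(E\mid C_{\mathbf S})-\mu\big|\le\varepsilon\mu D.\tag{4}$$

Draw $\mathbf v$ uniformly from $E$, and let $\eta_i=\ln d_i-\mathrm{Ent}(v_i\mid v_1,\dots,v_{i-1})$. These numbers are nonnegative and sum to $\ln(1/\mu)$. Let $I_{\mathbf S}$ be the relative entropy of the $Hd(\mathbf S)$-marginal of $\mathbf v$ with respect to the uniform distribution.

As in Shearer's inequality, conditioning reduces entropy, so $I_{\mathbf S}\le\sum_{V_i\in Hd(\mathbf S)}\eta_i$. Therefore $\sum D_{\mathbf S}I_{\mathbf S}\le\ell\ln(1/\mu)$. Bayes' rule and Pinsker's inequality give

$$|\Pr(E\mid C_{\mathbf S})-\mu|\le\mu2^h\sqrt{I_{\mathbf S}/2}.$$

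The Cauchy–Schwarz inequality now yields (4).

*Step 3: conclusion.* Put $\alpha=|A|/N$ and $\beta=|B|/N$. We have $D-r(B)\le|A^*\cap F|$, so for the first claim we may assume that $A^*$ meets some $F_{\mathbf S}$. Upward closure then gives $\alpha\ge1/(2^hD_{\mathbf S})$. By (3) and (4), $|A^*\cap F|\le(1+\varepsilon)\alpha D$. By (3) alone, $|A^*\cap F|\le2^h\alpha D$. This proves the first claim.

If $\beta<1/(2^hD)$, then $r(B)\ge1\ge\beta D$. Otherwise (3) and (4) give

$$r(B)\ge1+\beta(D-1)-\varepsilon\beta D\ge(1-\varepsilon)\beta D.$$

This proves the second claim. ■

### A.3 Sums of Tangent Spaces

**Lemma 5.**

(a) Let $O\subseteq\mathbb R^N$ be any subspace, and suppose $j+\dim O+D<\kappa_-$. Then there are positive product distributions $p^1,\dots,p^j$ for which the sum $O+\Lambda_{p^1}+\dots+\Lambda_{p^j}$ is direct.

(b) If $j\ge\kappa_++D$, there are positive product distributions with $\Lambda_{p^1}+\dots+\Lambda_{p^j}=\mathbb R^N$.

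*Proof.* Work in the basis of (2). The functions $t(\mathbf v)=\prod_{i:v_i\ne0}t_{i,v_i}$, with all $t_{i,a}>0$, form a group under multiplication. Those that come from product distributions form a nonempty open subset. Draw $t_0,t_1,\dots$ independently from a positive density on this group, and put $L_j=t_1L+\dots+t_jL$. It suffices to prove that the conclusions hold almost surely for these spaces.

Let $K_j$ be the space of vectors that lie in $L_j$ almost surely. It increases with $j$, and $K_j\subseteq L_j$ almost surely. Translation in the group preserves null sets, so $K_j$ is invariant under the group. The group spans all functions, so $K_j$ is invariant under multiplication by any function. Hence $K_j$ consists of all functions supported on some set $A_j$.

*Stationarity.* The dimension of $O\cap L_j$ is almost surely constant, and it is nondecreasing in $j$. Call $j$ *stationary for $O$* if this dimension is the same at $j$ and $j+1$. Every interval $[j,j+\dim O]$ contains a stationary index.

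At a stationary index, omitting any one summand of $L_{j+1}$ almost surely leaves its intersection with $O$ unchanged. So $O\cap L_j$ is almost surely unchanged when one of $t_1,\dots,t_j$ is redrawn. Redrawing them in turn shows that two independent tuples give the same intersection. The intersection is therefore almost surely a fixed subspace, and

$$O\cap L_j\subseteq K_j\quad\text{almost surely.}\tag{5}$$

*Counting.* Let $j$ be stationary for $L$. Write $A=A_j$, with complement $B$. By (5) and invariance, $t_0L\cap L_j\subseteq K_j$ almost surely. Since $K_j\subseteq L_j$, symmetry shows that $t_0L,\dots,t_jL$ are independent modulo $K_j$. Each has dimension $r(B)$ modulo $K_j$, which gives the first inequality below.

By the same independence, when an element of $K_j\subseteq L_j$ is written as a sum from $t_1L,\dots,t_jL$, every summand lies in $K_j$. Each $t_iL\cap K_j$ has dimension $D-r(B)$. Thus

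$$(j+1)\,r(B)\le|B|,\qquad|A|\le j\,(D-r(B)).$$

By Lemma 4, $A=\varnothing$ if $j<\kappa_-$, and $B=\varnothing$ if $j\ge\kappa_+$.

For (a), choose $j_1\in[j,j+\dim O]$ stationary for $O$, and then $j_2\in[j_1,j_1+D]$ stationary for $L$. Since $j_2<\kappa_-$, we have $K_{j_1}\subseteq K_{j_2}=0$. So the spaces $t_1L,\dots,t_jL$ are independent, and (5) at $j_1$ gives $O\cap L_j=0$.

For (b), choose $j'\in[j-D,j]$ stationary for $L$. Then $K_{j'}=\mathbb R^N$. ■

### A.4 From Local to Global Uniqueness

For $(\vartheta_1,\dots,\vartheta_k)$, write $x_u=\varphi(\vartheta_u)$ and $\Phi=\sum_ux_u$. Let $T_u$ be the image of $d\varphi$ at $\vartheta_u$, which contains $x_u$, and let $T=\sum_uT_u$. The symbols $\partial_a$ denote the partial derivatives on $\mathbb R^D$.

**Lemma 6.** If $(\mathcal G,k)$ is subcritical, the following hold generically on $\Theta^k$.

(i) $\dim T=kD$.

(ii) If $\xi\in\mathbb R^D$ and $\partial_\xi\partial_a\varphi(\vartheta_u)\in T$ for all $a$, then $\partial_\xi\varphi(\vartheta_u)\in\mathbb Rx_u$.

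*Proof.* Let $O_u$ be the span of the first and second derivatives of $\varphi$ at $\vartheta_u$. The absence of a hub forces $n\ge2$ and so $D\ge3$. Since $\varphi$ is linear in $w$,

$$\dim O_u\le D(D+1)/2\le D^2-D.$$

Fix $\vartheta_u$ with $\dim T_u=D$ and $\dim O_u$ maximal. By Lemmas 3 and 5(a), the other $k-1$ points can be chosen so that $O_u+\sum_{u'\ne u}T_{u'}$ has dimension $\dim O_u+(k-1)D$. This is the largest possible value, so it is attained generically. We obtain (i), and also $O_u\cap T=T_u$.

Let $\mathcal B$ be the span of the functions on $\mathrm{Val}(\mathbf V)$ that depend on a single block. By (1), $\log\varphi\in\mathcal B$ on $\Theta$, in the original basis. All derivatives of $\log\varphi$ therefore lie in $\mathcal B$, and $T_u\subseteq x_u\cdot\mathcal B$.

Put $g=\partial_\xi\log\varphi$ and $g_a=\partial_a\log\varphi$, evaluated at $\vartheta_u$. Then

$$\partial_\xi\partial_a\varphi=x_u\,(g\,g_a+\partial_\xi\partial_a\log\varphi).$$

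Under the hypothesis of (ii), this vector lies in $O_u\cap T=T_u$. Hence $g\,g_a\in\mathcal B$ for all $a$.

It remains to show that, generically, only constant $g\in\mathcal B$ have this property. This is a rank condition with rational entries, so one point suffices. At a product distribution, the span of the $g_a$ contains every function of one variable, because the marginals can be varied within the model.

Suppose $g(\mathbf v)\ne g(\mathbf v')$, where $\mathbf v$ and $\mathbf v'$ differ only at $V_i$. As $V_i$ is not a hub, some $V_j$ shares no block with it. For a function in $\mathcal B$, the change caused by altering $V_i$ does not depend on the value of $V_j$. This fails for $g\cdot\mathbb 1_{\{V_j=v_j\}}$, which is therefore not in $\mathcal B$. ■

Now let $(\mathcal G',k')$ be arbitrary, and use primes for its objects. Let $Z_1,Z_1',Z,Z'$ be the Zariski closures of the images of $\varphi,\varphi',\Phi,\Phi'$, respectively.

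**Proposition 1.** Let $(\mathcal G,k)$ be subcritical. There are proper algebraic sets $E\subset\mathbb R^{kD}$ and $E'\subset\mathbb R^{k'D'}$ with the following property. If $\vartheta\in\Theta^k\setminus E$, $\vartheta'\notin E'$, and $\Phi(\vartheta)=\Phi'(\vartheta')$, then $k=k'$, the summands agree up to order, and $Z_1=Z_1'$.

*Proof.* If $Z\ne Z'$, one of $\Phi^{-1}(Z')$ and $\Phi'^{-1}(Z)$ is a proper algebraic set. Excluding it leaves nothing to prove.

So let $Z=Z'$. Exclude the preimages of its singular locus, the exceptional set of Lemma 6, and the points where $d\Phi'$ or some $d\varphi'(\vartheta'_l)$ has less than its generic rank.

Near a remaining pair with $\Phi(\vartheta)=\Phi'(\vartheta')$, the map $\Phi$ is a diffeomorphism onto an open part of the manifold $Z$, and $\Phi'$ is a submersion into $Z$. The equation $\Phi(\vartheta)=\Phi'(\vartheta')$ thus defines a local submersion $\vartheta'\mapsto\vartheta$. Work on a small connected neighborhood. Write $y_l=\varphi'(\vartheta'_l)$, and let $T'_l$ be the image of $d\varphi'$ there. Comparing tangent spaces gives

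$$\textstyle\sum_lT'_l=T=\bigoplus_uT_u.$$

*Step 1: each $y_l$ is a combination of the $x_u$.* Multiply the weight in $\vartheta'_l$ by $e^\tau$. This changes none of the spaces $T'_m$, so $T$ is constant along the path. Differentiate the relations $\partial_a\varphi(\vartheta_u(\tau))\in T$. Lemma 6(ii) gives $\dot x_u\in\mathbb Rx_u$. Since $\sum_u\dot x_u=y_l$ at $\tau=0$,

$$y_l=\sum_u\lambda_{lu}x_u\tag{6}$$

throughout the neighborhood. The coefficients are smooth because the $x_u$ are independent.

*Step 2: the coefficients describe a partition.* Vary $\vartheta'_l$ alone, with $\dot y_l=z\in T'_l$. Then $\dot x_u=z_u$, the $T_u$-component of $z$. Differentiating (6) for the index $m$ and taking $T_u$-components gives

$$(\lambda_{mu}-\mathbb 1_{\{m=l\}})\,z_u\in\mathbb Rx_u .$$

Fix $u$. The $T'_l$ span $T$ and $D>1$, so some $l$ and $z$ have $z_u\notin\mathbb Rx_u$. For that $l$, we get $\lambda_{mu}=\mathbb 1_{\{m=l\}}$ for all $m$. By continuity the coefficients are constant. So there are disjoint sets $J_l$ covering $\{1,\dots,k\}$ with

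$$y_l=\sum_{u\in J_l}x_u.\tag{7}$$

Since $\vartheta'\mapsto\vartheta$ is a submersion, differentiating (7) gives $T'_l=\bigoplus_{u\in J_l}T_u$. Hence $D'=|J_l|\,D$, and no $J_l$ is empty. Also, $\sum_{u\in J_l}\varphi(\vartheta_u)$ lies in $Z_1'$ for an open set of $\vartheta$, and therefore for every $\vartheta$.

*Step 3: each part is a singleton.* Suppose $|J_l|\ge2$. Then $Z_1'$ contains $p+\tau e_{\mathbf v}$ for the uniform distribution $p$, every point mass $e_{\mathbf v}$, and every $\tau\ge0$.

Lemma 1, applied to $\mathcal G'$, gives a rational map $\rho:\mathbb R^N\to\mathbb R^{D'}$ whose denominators are positive on positive vectors, with $\varphi'(\rho(z))=z$ on $\varphi'(\Theta')$. That set is Zariski dense in $Z_1'$, so the identity holds at all positive $z\in Z_1'$. Differentiating along the rays $p+\tau e_{\mathbf v}$ shows that $d(\varphi'\circ\rho)$ is the identity at $p$. Thus $D'\ge N$. This contradicts $D'\le kD<N$.

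So every $J_l$ is a singleton, $k=k'$, and the summands agree. Finally, $Z_1\subseteq Z_1'$, and both are irreducible of dimension $D$, so they are equal. ■

### A.5 Proofs of the Theorems

Rescaling all weights by a common factor does not affect the conclusions. Almost every ray meets a given proper algebraic set in finitely many points, so we may drop the constraint $\sum_uw_u=1$. By Lemma 3, almost every parameter $(w_u,\gamma_u)_u$ maps into $\Theta^k$ and avoids any given proper algebraic subset of $\mathbb R^{kD}$.

*Proof of Theorem 2.* Remove the exceptional sets of Proposition 1 for all of the countably many pairs of classes. The summands are the vectors $P(u,\mathbf V)$. The equality constraints of a diagram are the polynomials that vanish on the vectors of total mass one in $Z_1$. ■

*Proof of Theorem 1(a).* Apply Proposition 1 with $(\mathcal G',k')=(\mathcal G,k)$. The set $\Phi(E')$ has dimension less than $kD=\dim Z$, so for almost every $\mathcal M$ the vector $P(\mathbf V)$ lies outside it.

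By Lemma 1, every $\mathcal M'\in\Omega(\mathcal G,k)$ has coordinates $\vartheta'\in\mathbb R^{kD}$, with zero weights added if needed. If $\mathcal M'\sim_1\mathcal M$, then $\vartheta'\notin E'$. So the two models have the same weights and the same positive distributions $P(\mathbf V\mid u)$, up to order. An effect that is identifiable from $\mathcal G$ then agrees in each population, and hence overall.

Conversely, let an effect $q$ not be identifiable from $\mathcal G$. By Lemma 1, its polynomial must involve a coordinate that is not intrinsic. For almost every $\gamma_1$, the partial derivative of $q$ in that coordinate is nonzero and $\gamma\mapsto\theta$ is a submersion. Move that coordinate alone in the first population. This changes $q$ and leaves $P(\mathbf V)$ fixed. There are finitely many effects, so one null set serves for all. ■

*Proof of Theorem 1(b).* Fix a nontrivial effect $q=P(\mathbf y\mid do(\mathbf x))$, and consider the polynomial map

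$$\Psi\big((w_u,\gamma_u)_{u\le k}\big)=\sum_uw_u\,(P_{\gamma_u},q_{\gamma_u})\in\mathbb R^{N+1}.$$

By Lemmas 3 and 5(b), we can choose the first $k-1$ populations so that their contribution to the image of $d\Psi$ projects onto $\mathbb R^N$. That contribution is either $\mathbb R^{N+1}$ or the graph of a linear functional $\lambda$ on $\mathbb R^N$.

In the second case, we claim that $q_\gamma\ne\lambda(P_\gamma)$ for some $\gamma$. Otherwise equality would extend by continuity to deterministic tables. Constant mechanisms produce every point mass and satisfy $q=P(\mathbf y)$, so $\lambda(P)=P(\mathbf y)$.

Now take a shortest directed path from $\mathbf X$ to $\mathbf Y$. Give each vertex on it a target value, using $\mathbf x$ and $\mathbf y$ at the two ends. Let the first vertex miss its target, and let each later vertex hit its target exactly when its predecessor does. Hold the other variables constant, with the remaining members of $\mathbf Y$ at their values in $\mathbf y$. This model has $q=1$ and $P(\mathbf y)=0$, which proves the claim.

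Choose such a $\gamma$ as $\gamma_k$. Then $\partial\Psi/\partial w_k$ lies outside the graph of $\lambda$. In both cases, $d\Psi$ is surjective at some point, and hence almost everywhere. Wherever it is surjective, the last coordinate of $\Psi$ can be moved through an interval while the first $N$ stay fixed. Taking the union of the null sets over all nontrivial effects completes the proof. ■
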